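# Delay in Feedforward Multihop Networks: Additive or Unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switch is route-oblivious if it schedules packets without knowing their routes. We ask when such switches keep delay linear in route length, as has been argued for the Proportional Scheduler.

Consider continuous-time feedforward networks with Poisson arrivals, built from copies of one route-oblivious component, exponential single-server queues and bounded delay lines. The component may follow any rule that restarts when it empties and whose busy periods have an exponential tail. If it turns Poisson arrivals into independent Poisson departures, it is classical that mean delays add along routes. We prove that otherwise route length gives no bound at all. With routes of bounded length, and an arbitrarily small load on the exponential queues, some route can have arbitrarily large mean delay.

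For non-idling queue-size policies with bounded rates and exponential packet sizes, the first case holds at all light loads exactly when the policy is balanced. For the continuous-time Proportional Scheduler on a conflict graph, this means that the graph has no induced path on four vertices. Finally, for every schedule set we give a route-oblivious slotted policy that holds packets after transmitting them. Under Poisson arrivals on fixed routes, it is maximum stable and its mean delay is linear in route length.

## 1 Introduction

In a switch network, constraints limit which links can be served together. The BackPressure policy of Tassiulas and Ephremides [16] stabilizes such a network whenever this is possible, but it needs the routes of packets. Walton [18] showed that the Proportional Scheduler, which uses only the number of packets at each link, has a maximum stable fluid model. Bramson, D'Auria and Walton [5] proved positive recurrence under first-in-first-out (FIFO) service. Walton further argued that the delay of this policy grows linearly with route length [18, 19]. The argument compares it with a product-form network.

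The classical basis for such comparisons is Burke's theorem [6]. Nodes that preserve Poisson flows can be composed, and their mean delays add [11]. Since Kleinrock [12], it has been common to expect that nodes with nearly Poisson output give nearly additive delays. The negligible jitter conjecture [4] is one version of this expectation.

Harchol-Balter and Wolfe [9] showed that, with Markovian routing, constant service times give no more delay than exponential ones. They also showed that this comparison can fail for other routings. Charny and Le Boudec [7] obtained unbounded FIFO delay on routes of bounded length, using adversarially timed arrivals. Rybko, Shlosman and Vladimirov [13] found collective oscillations in large closed priority networks at high load.

This paper shows that, for a broad class of components, exactly Poisson output is *necessary* for a delay bound that holds in every network.

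### 1.1 Policies and Results

We consider a component together with exponential queues and delay lines, both of which preserve Poisson flows. The component ignores routes, restarts when it empties, and has busy periods with an exponential tail.

Theorem 1 is a dichotomy for feedforward networks. If the component preserves Poisson flows, then delays add exactly. If it does not, then however slight the discrepancy, there are networks with bounded route lengths and unbounded delays.

Theorem 2 decides the dichotomy for queue-size policies with exponential packet sizes. The continuous-time Proportional Scheduler is on the good side for a $2\times2$ input-queued switch and on the bad side for a $3\times3$ switch.

Theorem 3 shows that linear delay can still be obtained without routing information, for any schedule set, with Poisson arrivals and unit packets sent in slots. The policy holds each transmitted packet until a product-form queue would have released it.

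### 1.2 Contributions

The proof of Theorem 1 starts from a one-way interaction. Suppose a flow $C$ shares a queue with a flow $A$, and afterwards shares a queue with a flow $B$. If $C$ is Poisson, then in equilibrium the rate of $A$ has no effect on $B$. If $C$ is not Poisson, then $A$ alters the correlations in $C$, and these alter the delay of $B$. Meanwhile $B$ has no effect on $A$. We use this to amplify the natural fluctuations of a Poisson flow until they overload queues.

In summary, the contributions are as follows.

- We prove a converse to the Burke–Kelly composition principle, in which the bad case has unbounded delay.
- We identify the conflict graphs for which the continuous-time Proportional Scheduler falls on each side.
- We give a slotted, route-oblivious, maximum stable policy with linear delay under Poisson arrivals.

The last stage of our construction, in which bursts create larger bursts, is in the spirit of [7]. The slotted policy builds on the emulation methods of Jagabathula and Shah [10] and Shah, Walton and Zhong [15]. The former gives up a constant factor of capacity, and the latter treats single-hop networks.

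### 1.3 Organization

Section 2 gives the notation, Section 3 the policies and Section 4 the results. Sections 5–7 contain the proofs.

## 2 Network Notation

Time is continuous.

### 2.1 Components

A *component* has a finite set of links $\mathcal J$. Each packet arrives at a link and is later released. A busy period is a maximal interval during which the component holds a packet.

The release rule is time-homogeneous and non-anticipating. It may randomize and it may idle. It depends only on the arrival times and links of the packets in the current busy period, and on fresh randomness. In particular, it does not see routes.

A load vector $\bar a=(\bar a_j:j\in\mathcal J)$ is *admissible* if, under independent Poisson arrivals at these rates, the busy period has a finite exponential moment. We then write $D_j(\bar a)$ for the stationary mean delay at link $j$. The component has the *Burke property* at $\bar a$ if its stationary departure processes, one for each link, are independent Poisson processes.

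We use two *standard nodes*. Both have the Burke property [11].

- A *queue* is an exponential server of rate one. Its discipline is processor sharing or FIFO; fix either one throughout.
- A *delay line* holds each packet for a fixed time, or for an independent time uniform on a bounded interval.

### 2.2 Multihop Networks

A network has finitely many nodes and routes. A route is a sequence of distinct links, and its length is the number of links. A standard node counts as one link. Routes have independent Poisson arrivals. The load of a link is the sum of the rates of the routes through it.

A network is *feedforward* if its nodes can be ordered so that every route visits them in strictly increasing order. Its stationary regime is constructed node by node.

We often let packets make independent random routing choices. Nodes do not see routes, so this is the same as splitting a Poisson flow among finitely many fixed routes.

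## 3 Switch Policies

Let $\mathcal S\subset\mathbb Z_+^{\mathcal J}$ be a finite set of schedules. We assume that it is closed under decreasing a coordinate and that every link is served by some schedule. Its convex hull has the form
$$\langle\mathcal S\rangle=\{s\ge0:As\le\mathbf 1\},\qquad A\ge0.$$
Let $\sigma_{\max}$ be the largest entry of a schedule.

### 3.1 Queue-Size Policies

A *queue-size policy* releases a uniformly chosen packet from link $j$ at rate $\sigma_j(q)$, where $q$ is the vector of queue sizes. This models exponential packet sizes. We assume that $\sigma$ is bounded and that $\sigma_j(q)=0$ when $q_j=0$. We also assume that it is non-idling, in the sense that $\inf_{q\ne0}\sum_j\sigma_j(q)>0$.

The policy is *balanced* [3] if there is a positive function $\Phi$ with $\sigma_j(q)=\Phi(q-e_j)/\Phi(q)$ whenever $q_j>0$.

The continuous-time *Proportional Scheduler* serves nonempty links at the rates that maximize $\sum_jq_j\log s_j$ over $\langle\mathcal S\rangle$. On a single unit link it is the processor sharing queue. For a *conflict graph* on $\mathcal J$, the schedules are the independent sets.

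### 3.2 The Store-and-Hold Policy

Here packets have unit size. At each integer time the component chooses $\sigma\in\mathcal S$, and during the next slot it transmits up to $\sigma_j$ packets on link $j$. A transmitted packet waits at the far end of the link until the component releases it to its next hop. Releases may occur at any real time.

Put $K=(4|\mathcal S|+2)\sigma_{\max}$ and
$$\Phi(q)=\int_{p\ge0}e^{-\sum_lp_l}\prod_j\frac{(A^{\mathsf T}p)_j^{q_j}}{q_j!}\,dp,\qquad \Psi(q)=\Phi(q)\prod_j\binom{q_j+K}{K}.$$
Both functions are zero outside $\mathbb Z_+^{\mathcal J}$.

The rates $s_j(q)=\Phi(q-e_j)/\Phi(q)$ are the Store-Forward allocation [15, 19]. Integration by parts in $p_l$ gives $\sum_jA_{lj}s_j(q)\le1$. So we may write $s(q)=\sum_{\sigma\in\mathcal S}w_\sigma(q)\sigma$ as a convex combination.

Let $q_j$ count the unreleased packets of link $j$.

**SH1.** Each arriving packet is given one unit of virtual work. Link $j$ does virtual work at rate $\phi_j(q)=\Psi(q-e_j)/\Psi(q)$, shared equally among its packets.

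**SH2.** Schedule $\sigma$ earns credit at rate $w_\sigma(q)$, starting from zero. At each integer time, a schedule with the most credit is used and pays one unit. Each link transmits in FIFO order.

**SH3.** A packet is released when its virtual work is finished.

The policy uses no routes, no arrival rates and no queue sizes of other components.

## 4 Main Results

**Theorem 1.**

(i) *Suppose that every component of a feedforward network has an admissible load and has the Burke property at that load. Then the mean delay of each route is the sum of the single-hop delays $D_j$ of its links.*

(ii) *Suppose that a component fails the Burke property at an admissible load $\bar a$. For all $\rho,\gamma\in(0,1)$ there is a constant $L$ such that, for every large $n$, there is a feedforward network with these properties:*

- *it has at most $n^L$ nodes, each a standard node or a copy of the component at load $\bar a$;*
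- *every route has length at most $L$, and every delay line holds packets for at most time $L$;*
- *every standard queue has load at most $\rho$;*
- *the stationary size $Q$ of some standard queue satisfies*
$$\mathbb P(Q>n)\ge n^{-\gamma}.$$

*In particular, some route has mean delay at least $n^{1-\gamma}$.*

Part (i) is classical, and part (ii) is the main result of the paper. With Poisson input, the queue in (ii) would have $\mathbb P(Q>n)\le\rho^{n+1}$. The output of the component may be smoother than Poisson, or may differ from Poisson only in correlations of high order.

**Theorem 2.** *A balanced queue-size policy has the Burke property at every admissible load. For an unbalanced queue-size policy, the load $(\varepsilon,\dots,\varepsilon)$ is admissible and fails the Burke property for all small $\varepsilon$, so Theorem 1(ii) applies.*

*The continuous-time Proportional Scheduler on a conflict graph is balanced if and only if the graph has no induced path on four vertices.*

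In a $3\times3$ input-queued switch, the links $(1,1),(1,2),(2,2),(2,3)$ form such a path. So take networks of these switches and single links, all run by the continuous-time Proportional Scheduler and joined by bounded delay lines. Their delay is not bounded by any function of load and route length.

**Theorem 3.** *Store-and-Hold transmits every packet before releasing it. Consider any network of Store-and-Hold components with Poisson arrivals on fixed routes, feedforward or not. Suppose that $\rho_l=\sum_jA_{lj}\bar a_j<1$ for each constraint $l$ of each component. Then the queue sizes have a stationary law, and the mean delay of route $r$ is at most*
$$\sum_{j\in r}(1+K)(1+K|\mathcal J|)\sum_l\frac{A_{lj}}{1-\rho_l}.$$
*Here $K$, $\mathcal J$, $A$ and $\rho_l$ refer to the component containing link $j$.*

## 5 Proof of Theorem 1

For part (i), take the nodes in feedforward order. Suppose that the route flows are independent Poisson processes before a given node is applied. Given the arrivals at each link of that node, the route labels are independent, and the node ignores them. Its route outputs are therefore independent labellings of independent Poisson processes. They are also independent of the flows that bypass the node. By induction, each node behaves as it would in isolation.

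The construction for part (ii) has three steps.

1. A *trigger* turns a rare fluctuation of a Poisson flow into a pulse.
2. *Repeaters* copy the pulse to flows of ever larger rate.
3. A chain of overloaded queues trades this rate for duration.

Each step passes the pulse on to fresh packets, so routes stay short.

Fix $a=\min(\rho/2,1/100)$ and $\delta=a/1000$. Write $\|\cdot\|$ for the supremum norm, $u_T$ for the uniform density on $[0,T]$, and
$$\nabla h(t)=h(t)-h(t-1),\qquad \Delta h(t)=h(t)-h(t-T).$$
The scale $T$ is a perfect square, chosen large after all other constants. The level $n$ tends to infinity last. Constants $C,c$ depend on neither.

A *source* is the stationary output of one copy of the component, fed by external traffic at load $\bar a$. Apart from stationarity, we use only three of its properties.

- **(S1)** The number $Y$ of its packets in an interval of length $\ell\ge1$ satisfies $\mathbb Ee^{cY}\le e^{C\ell}$.
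- **(S2)** Events before time $0$ and events after time $\ell$ have covariance at most $Ce^{-c\ell}$ in absolute value.
- **(S3)** It is not a family of independent Poisson processes.

Property (S1) holds because the departures in an interval are at most the arrivals since the start of the busy period in progress. Property (S2) is the standard coupling bound for regenerative processes whose cycle lengths have a density and an exponential tail [1, Chapter VII].

### 5.1 Cells

A *cell* serves two classes, $A$ and $B$. A *plain cell* is one queue visited by both.

An *active cell* has two queues and its own source. Class $A$ visits the first queue and class $B$ the second. For $i=1,\dots,k$, a source packet from link $j_i$ joins substream $i$ with a small probability $p_i$. The other source packets leave. Substream $i$ is delayed by a fixed time $d_i$. Substream 1 then visits both queues in order, and the other substreams visit only the second.

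Count each packet in the queues once for every queue it has yet to leave, and call the total the *work*. We run a cell with two Poisson clocks of rate one. The first clock serves the first nonempty queue. The second serves the second queue when both are nonempty. Each tick carries a uniform variable, used to select the departing packet.

The work is then at most the content $V$ of a single queue served by the first clock. By (S1) and Jensen's inequality, for small $p$ the work $Y$ brought by the source in time $\ell\ge1$ has $\mathbb Ee^{Y}\le e^{\ell/100}$.

In the *Poisson model* of a cell, the two classes arrive as independent Poisson processes with intensities $x=(x_A(t),x_B(t))$. Let $U_A[x](t)$ and $U_B[x](t)$ be their mean numbers in the cell.

**Lemma 1.** *The active cell can be chosen, with $p$ arbitrarily small, so that for small functions $h,g$ and $x=(a+h,a+g)$,*
$$\begin{aligned}U_A[x]&=\mathrm{const}+\chi_A*h+O(\|h\|^2),\\ U_B[x]&=\mathrm{const}+\chi_B*g+\chi*h+O(\|h\|^2+\|g\|^2).\end{aligned}\tag{1}$$
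*The kernels decay exponentially, and $f:=\int\chi\ne0$. Let $K$ be either $K_A=u_1-\nabla\chi_A$ or $K_B=u_1-\nabla\chi_B$, and let $\tau=\int tK(t)\,dt$. Then*
$$\|K^{*i}\|_1\le C,\qquad\|\nabla K^{*i}\|_1\le\frac C{\sqrt{i+1}},\qquad\int|t-i\tau|\,|K^{*i}(t)|\,dt\le C\sqrt i.\tag{2}$$

*Proof.* The derivative of an expectation with respect to a Poisson intensity at time $s$ is the expected effect of adding a packet at $s$. The derivative with respect to $p_i$ is the expected sum, over source packets, of the effect of placing that packet in substream $i$. Higher derivatives are iterated differences, as in [2].

Such a difference of the content at time $t$ vanishes unless $V$, with the added packets, stays positive from the earliest of them until $t$. It therefore decays exponentially in that duration, uniformly in small $p$. This proves (1). With (S1), it also shows that $U_B$ is smooth in $p$ and in the rate $\alpha$ of class $A$.

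*The coupling $f$.* By (S1), factorial moment measures determine the law of the source. By (S3), there is a least $k\ge2$, and there are links $j_1,\dots,j_k$, whose factorial moment measure $M_k$ on $\mathbb R^k$ differs from its Poisson value. Let $\Gamma$ be the difference. Choose $z>0$ such that
$$G(d)=\Gamma(d+[0,z)^k)$$
is not almost everywhere zero.

The function $G$ is invariant under diagonal shifts. It also decays exponentially in $\max_id_i-\min_id_i$. To see this, split the coordinates at their largest gap. By (S1) and (S2), the moment factorizes up to an exponentially small error. By minimality of $k$, both factors have their Poisson values.

Now take a queue with Poisson class $B$ traffic of rate $a$. Let $F(t_1,\dots,t_k)$ be the $k$th difference of its mean class $B$ content at time $0$, when other packets are added at times $t_1,\dots,t_k$. With added Poisson traffic of total rate $\lambda$, that content is $a/(1-a-\lambda)$. Hence
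$$\int_{\mathbb R^k}F=\frac{k!\,a}{(1-a)^{k+1}}\ne0.\tag{3}$$

Let $\nu$ be the derivative, at $\alpha=a$, of the sojourn time law in a queue of Poisson load $\alpha$. This signed measure has exponential tails and total mass zero. It is nonzero, since the mean sojourn time is $1/(1-\alpha)$. At $p=0$,
$$\frac{\partial^kf}{\partial p_1\cdots\partial p_k}=\iint F(t+d+se_1)\,\nu(ds)\,M_k(dt).\tag{4}$$
Because $\nu$ has mass zero, we may replace $M_k$ by $\Gamma$.

Integrate (4) over $d$ in a translate of a cube of side $z$, and pass to the quotient of $\mathbb R^k$ by the diagonal. Up to reflections, the result is the convolution of three factors: $G$, the measure $\nu$ in direction $e_1$, and the integral of $F$ along the diagonal. The last is nonzero by (3).

All three factors decay exponentially, so their Fourier transforms are nonzero real-analytic functions. Their product is then nonzero. Thus (4) is nonzero for some $d$, and a diagonal shift makes $d\ge0$. It follows that $f\ne0$ for some arbitrarily small $p$.

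*The bounds (2).* When $p=0$, adding a packet to a queue preserves all departure times and adds one more. So $K$ is a probability density, and
$$|\hat K(\omega)|^2\le1-c\min(1,\omega^2).$$
As $p\to0$, the kernel converges with a uniform exponential bound. The function $|\hat K|^2$ is always even and equals one at zero. Hence the inequality persists for small $p$.

Parseval's identity now gives
$$\|(t-i\tau)^l\,\nabla^mK^{*i}\|_2\le Ci^{(l-m)/2-1/4},\qquad l\le2,\ m\le1.$$
The Cauchy–Schwarz inequality gives (2). This is the classical stability argument for difference schemes [17]. ∎

### 5.2 Layers

A *layer* consists of $N$ independent cells of one kind. Each arriving packet is delayed by an independent uniform time in $[0,1]$ and sent to a uniformly chosen cell.

The *profile* of a flow at time $t$ is the number of its packets in $(t-1,t]$. Unless stated otherwise, we divide it by the number of cells $N$. The input profiles $x$ of a layer are also the conditional arrival intensities at each cell. The Poisson model predicts the class $i$ output profile
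$$(u_1*x_i-\nabla U_i[x])(t)=\int x_i(s)P_i^x(s,t)\,ds.\tag{5}$$
Here $P_i^x(s,\cdot)$ is the density of the departure time of a packet added at $s$, plus an independent uniform time in $[0,1]$.

Call $x\ge0$ *$\sigma$-regular* if $x_A+x_B\le\sigma+1$ and
$$\int_s^t(x_A+x_B)\le\sigma+(t-s)/4\qquad\text{for all }s<t.$$

**Lemma 2.** *Let $\varepsilon<1/2$, let $w\ge C(\sigma+\log(1/\varepsilon))$ be an integer, and let $N\ge Cw^2/\varepsilon$. Condition on everything upstream of a layer. Suppose that its input is $\sigma$-regular between integers $s_0$ and $s_1$, and extend it in any $\sigma$-regular way to $\mathbb R$. Let $\mathcal G$ be the event that, at time $s_0$, at most $\varepsilon N/C$ cells have a queue longer than $n$.*

*On $[s_0+12n+2w,s_1)$, the output profile equals (5) plus $-\nabla\xi_i+r_i$. For every unit interval $J$ in this range and every $\varepsilon'\in(0,1)$,*
$$\mathbb P\big(\mathcal G,\ \sup_J|r_i|>\varepsilon\big)\le Ce^{-cN\varepsilon/w},\tag{6}$$
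$$\mathbb P\big(\sup_J|\xi_i|>\varepsilon'\big)\le\frac{Cw}{\varepsilon'}e^{-cN\varepsilon'^2/w^5}.\tag{7}$$
*For $\varphi=(\varphi_A,\varphi_B)$ supported in this range with $w\|\varphi\|_1\le N$,*
$$\mathbb E\exp\int\varphi\cdot\xi\le\exp\big(Cw^5\|\varphi\|_2^2/N\big).\tag{8}$$

*Proof.* Call a cell *typical* at an integer $m$ if two conditions hold for every integer $\ell\in[w,m-s_0]$:

- its first clock ticks at least $3\ell/4$ times in $(m-\ell,m]$;
- at most $\ell/2$ work arrives in $(m-\ell-1,m+1]\cap(s_0,\infty)$.

By Chernoff's bound, a cell is atypical with probability at most $Ce^{-cw}$, even given the uniform delays.

Suppose a typical cell had no queue longer than $n$ at $s_0$, so that $V(s_0)\le3n$. Then $V$ vanishes somewhere in $[m-w,m]$. Otherwise, since its last zero or since $s_0$, it would have lost more work than it had. So on $[m,m+1)$ the cell agrees with the same cell restarted empty at $m-w$.

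For $t\in[m,m+1)$, let $\hat A(t)$ and $\hat D(t)$ count the class $i$ arrivals and departures of the restarted cell, each capped at $w$. Let $\xi_i(t)$ be the centred version of
$$\frac1N\Big(\#\{\text{class }i\text{ packets in the uniform delay at }t\}+\sum_{\text{cells}}(\hat A-\hat D)(t)\Big).$$
The arrivals to one cell in $(m-w,m+1]$ are within total variation distance $Cw/N$ of the Poisson model. Hence
$$\mathbb E(\hat A-\hat D)(t)=U_i[x](t)+O(w^2/N+e^{-cw}).$$
Conservation of packets gives the stated decomposition. The remainder $r_i$ consists of this bias and the contributions of two kinds of cell.

First, a cell may be typical at $m-1$ and $m$ but have had a long queue at $s_0$. It contributes at most $1/N$ times its number of ticks in $(m-1,m+1]$. On $\mathcal G$, the total number of these ticks is conditionally Poisson with mean at most $4\varepsilon N/C$.

Second, a cell may be atypical at $m-1$ or $m$. It contributes at most $2w\Pi/N$, where
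$$\Pi=1\{\text{atypical}\}+Y\,1\{Y>w\}$$
and $Y$ counts its ticks and arrivals in $(m-1,m+1]$. Given the delays, $\mathbb Ee^\Pi\le1+Ce^{-cw}$. Each $\Pi$ increases with the set of packets sent to its cell, and otherwise depends on private variables. Negative association [8] gives $\mathbb Ee^{\sum\Pi}\le\exp(CNe^{-cw})$. This proves (6).

For (8), first condition on the sources and their substreams. The remaining variables are independent: one for each packet, and one for each cell and unit interval. There are at most $CwN$ per unit time. A variable at time $s$ changes $\int\varphi\cdot\xi$ by at most
$$\frac{Cw}N\int_{s-1}^{s+w+3}|\varphi|.$$
The bounded differences inequality gives (8) for the fluctuation about the conditional mean.

The conditional mean is a sum of $N$ independent terms, one for each source. Each is bounded by $w\|\varphi\|_1/N$. By (S2), each has variance at most $Cw^3\|\varphi\|_2^2/N^2$. Bernstein's bound completes (8).

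The same argument gives concentration at a single time. On each $[m,m+1)$, the process $\xi_i$ is a signed sum of three centred monotone processes with $Cw$-Lipschitz means. A grid of $Cw/\varepsilon'$ points gives (7). ∎

Besides layers and fixed delays, we use three other *operations*: adding fresh Poisson traffic, splitting a flow at random, and *smoothing*, which is a delay with density $u_T$. Each has an obvious predicted profile. Its error is a centred sum of independent bounded terms. By Bernstein's bound, this error obeys (7) and (8) whenever the prediction is at most $w$.

**Windows.** Our network will have $O(\log n)$ operations. We argue by contradiction and suppose that
$$\mathbb P(Q>n)<n^{-\gamma}\quad\text{for every standard queue.}\tag{9}$$
Put $n'=\lceil n^{1+\gamma/10}\rceil$. We observe each operation on a window ending at $n'$. The left ends increase by $n'$ from one operation to the next, and the last is $-n'$.

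No tolerance $\varepsilon$ will depend on $n$. So (9) and Markov's inequality show that all the events $\mathcal G$ hold with probability tending to one.

Outside its window, we extend each profile by the value predicted from its extended inputs. Profiles are then functions on $\mathbb R$. An operation has *error* $\varepsilon$ if its profile is uniformly within $\varepsilon$ of the prediction. The estimates below show inductively that each layer has regular input whenever the earlier errors are within tolerance.

### 5.3 Amplification

Put $W=T^{3/2}$ and $\theta=T^{-4/5}$. In Sections 5.3–5.5, $o(\cdot)$ refers to $T\to\infty$.

A *stage* consists of $W$ active layers in series, each with $N$ cells. The input flow has rate $aN$ and enters as class $A$. A fresh Poisson flow of the same rate enters as class $B$. After the last layer, class $A$ leaves, and class $B$ is smoothed to form the output.

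After each layer we insert fixed delays that give $K_A$ and $K_B$ the same mean. We measure time in the moving frame in which this mean is zero. Define
$$\kappa=\frac1W\,u_1*\chi*\sum_{l<W}K_B^{*(W-1-l)}*K_A^{*l}.$$
By (2), $\|\kappa\|_1\le C$, $\int\kappa=f$ and $\int|t||\kappa|\le CT^{3/4}$. Thus, for fixed $q$,
$$\|\kappa^{*q}*u_T-f^qu_T\|_1=o(1).\tag{10}$$
Since $\nabla u_T=T^{-1}\Delta u_1$, the linear part of a stage is convolution with $-\sqrt T\,\Delta\kappa$.

**Lemma 3.** *Fix an even $q$. Let the input profile be $a+u_T*h+O(\varepsilon)$, where $\|h\|\le\eta$ and $T^{q/2}\eta=O(\theta)$. Suppose that all errors are $O(\varepsilon)$, with $\varepsilon\le T^{-3}\eta$. After $q$ stages the profile is $a+u_T*h'+O(\varepsilon)$, where $\|h'\|\le CT^{q/2}\eta$ and*
$$u_T*h'=f^qT^{q/2}\Delta^qu_T*h+o(T^{q/2}\eta).$$

*Proof.* Consider one stage, with $\eta=O(T^{-13/10})$. Let $a+h_i$ and $a+g_i$ be the profiles of the two classes after $i$ layers. By (1) and (5),
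$$\begin{aligned}h_{i+1}&=K_A*h_i+\nabla O(\|h_i\|^2)+O(\varepsilon),\\ g_{i+1}&=K_B*g_i-\nabla\chi*h_i+\nabla O(\|h_i\|^2+\|g_i\|^2)+O(\varepsilon).\end{aligned}\tag{11}$$
Sum these recursions using (2). By induction on $i$,
$$h_i=K_A^{*i}*u_T*h+O(\sqrt W\eta^2+W\varepsilon).$$
Likewise, $g_i$ is a linear term of size $O(\sqrt T\eta)$, plus
$$O\big(W\eta^2+W^{3/2}\varepsilon+\sqrt W\max_{l<i}\|g_l\|^2\big).$$
If the earlier $g_l$ are $O(\sqrt T\eta)$, this remainder is $o(\sqrt T\eta)$, because $T^{5/4}\eta\to0$. So
$$g_W=-\sqrt T\,\Delta\kappa*h+o(\sqrt T\eta),$$
and the output profile is $a+u_T*g_W+O(\varepsilon)$. Iterate $q$ times and apply (10). ∎

### 5.4 Pulses

The *normalized profile* of a flow is its count in $(t-1,t]$ divided by its rate. Let $B$ be a large constant, and let $M$ be much larger than $B^2$.

A flow *carries a pulse* if there is an interval $I$ of length $3\delta T$ such that its normalized profile $v$ satisfies
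$$\Big|\int_Iv-MT\Big|\le\delta MT,\qquad\int_{J\setminus I}v\le30B^2T$$
for every interval $J$ of length $T$.

A *sweep* with threshold $b\in(1/2,1)$ is built as follows. Put
$$\tau'=(1-a)^{-2},\qquad d_*=\tfrac12+(1-a)^{-1}+\tau'\theta b,\qquad G=\lfloor MT/(\tau'\theta b)\rfloor.$$
Take $G$ plain layers of $\lfloor N/G\rfloor$ cells. The output of a stage is split among them as class $A$, at rate $a$ per cell. The part sent to layer $i=0,\dots,G-1$ is first delayed by $id_*$.

A fresh Poisson flow, of rate $\beta\asymp T^{-5}$ per cell, crosses all $G$ layers as class $B$. It is the output of the sweep.

**Lemma 4.** *Let the input profile be $a+\theta H(t/T)+O(T^{-10})$, and let all errors be $O(T^{-10})$. Suppose that $H$ is $B$-Lipschitz, that $\|H\|\le B$, and that for some $z_*$:*

1. $H(z_*)\ge b+1/B$;
2. $H\le b-1/B$ *outside* $[z_*-B,z_*+\delta]$;
3. $|H|\le\delta/8$ *on* $[z_*+B,z_*+2M]$.

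*If $M$ and then $T$ are large enough, the output carries a pulse.*

*Proof.* By (5), the class $B$ profile is transported by a Markov chain with kernels $P_B^x$. Its steps have uniform exponential tails, so up to $G$ steps multiply a supremum norm by at most $CG$.

Since $G=O(T^{9/5})$, induction shows that the class $B$ profiles are $O(G\beta)=o(\theta)$. The errors contribute $O(G^2T^{-10})=o(\beta)$ in total.

The differentiation in Lemma 1 applies also to the mean sojourn time of an added packet. Its kernel decays exponentially and has integral $\tau'$. Let $Z_i$ be the arrival time at layer $i$, minus $id_*$, divided by $T$. Its steps have mean
$$\frac{\tau'\theta}T\big(H(Z_i)-b+o(1)\big).$$
The sum of their variances is $O(G/T^2)=o(1)$. By Gronwall's inequality, $Z_G$ is within $o(1)$ in mean square of the time-$M$ solution of
$$\dot z=H(z)/b-1,$$
uniformly in the starting point. We follow Lebesgue measure under this equation.

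The interval $[z_*,z_*+\delta]$ is absorbing. Points to its right move left, at speed within $\delta/4$ of one on $[z_*+B,z_*+2M]$. Points to the left of $z_*-B$ also move left. So the absorbed mass is within $\delta M/4+O(B^2)$ of $M$.

The mass that ends in $[z_*-B,z_*)$ started there, and is at most $B$. Elsewhere the final density is the ratio of the initial speed to the final speed, which is at most $3B^2$. Chebyshev's inequality transfers these bounds to the chain, with $I$ corresponding to $[z_*-\delta,z_*+2\delta]$. ∎

A *repeater* takes a flow of rate $\lambda$. It adds Poisson traffic to bring the rate to $aN$, where
$$N=\lceil924f^{12}T^6M\lambda/\theta\rceil.$$
It then applies two smoothings, twelve stages, and a sweep with $b=3/4$ and output rate $2\lambda$. Note that $\beta\asymp T^{-5}$, as a sweep requires.

**Lemma 5.** *Let $B$, $M$ and $T$ be large enough, chosen in that order, and let all errors be $O(T^{-10})$. If the input of a repeater carries a pulse, then so does its output.*

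*Proof.* Apply Lemma 3 with $h=(\lambda/N)\,u_T*(v-1)$ and $\eta=2M\lambda/N$. Define $H$ by $\theta H(t/T)=u_T*h'(t)$. The size and Lipschitz constant of $H$ are bounded independently of $B$ and $M$.

Let $\Theta$ be the piecewise linear function with values $(-1)^j\binom{12}j/924$ at $j=0,\dots,12$, and zero at the other integers. Then
$$H=m_0\,\Theta*\mu+O(B^2/M)+o(1).$$
Here $|m_0-1|\le\delta$, and $\mu$ is a probability measure on an interval of length $3\delta$.

The function $\Theta$ has one peak of height one, and its other peaks are below $0.54$. It descends through $3/4$ with slope less than $-1.8$. Take $z_*$ to be $\delta/2$ to the left of the point where $m_0\Theta*\mu$ descends through $3/4$. The hypotheses of Lemma 4 then hold for large $B\ge2/\delta$ and large $M$. ∎

### 5.5 The Trigger

The *trigger* takes a Poisson flow of rate $aN_0$. It applies ten stages, three smoothings, 190 further stages, and a sweep with $\beta=T^{-5}$.

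Let $a+h_0$ be the input profile. Define $\eta$ by $f^{200}T^{100}\eta=\theta$, and put
$$Z=\eta^{-1}\Delta^{200}u_T^{*3}*h_0,\qquad\psi=\Delta^{200}u_T^{*3}*u_1.$$
The variance of $Z(0)$ is $s^2=a\|\psi\|_2^2/(N_0\eta^2)$. Choose $N_0$ so that
$$\frac1{2s^2}=(1+\gamma/2)\log n+O(1).$$
Then $N_0T\eta^2\asymp\log n$, with constants independent of $T$.

Let $\tilde{\mathbb P}$ be the law obtained by changing the input rate to $N_0(a+h_*(t))$, where
$$h_*(t)=\eta\,\psi(-t)/\|\psi\|_2^2.$$
This affects only a bounded interval near time zero. It does not change the probabilities of the events $\mathcal G$, and Lemma 2 still applies.

The relative entropy is $(1+O(\eta))/(2s^2)$. The log likelihood ratio is a sum of $N_0$ independent, identically distributed terms. By the law of large numbers, for any events $E_n$,
$$\tilde{\mathbb P}(E_n)\to1\quad\Longrightarrow\quad\mathbb P(E_n)\ge n^{-1-3\gamma/4}\ \text{ for large }n.\tag{12}$$

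Under $\tilde{\mathbb P}$, the mean of $Z(zT)$ is the normalized autocorrelation of $\psi$. As $T\to\infty$, it converges uniformly to a continuous, compactly supported function $\Theta_0(z)$. This function attains its maximum, one, only at zero.

Choose the threshold $b<1$ so close to one that $b_0=2b-1$ satisfies
$$b_0^2(1+\gamma/2)>1+\gamma/4,\qquad\Theta_0(z)<b_0\quad\text{for }|z|\ge\delta.$$

**Lemma 6.** *Assume (9), and let $B$, $M$ and $T$ be large enough, chosen in that order. With $\tilde{\mathbb P}$-probability tending to one, the output of the trigger carries a pulse, and*
$$Z(0)>b,\qquad Z(t)\le b\quad\text{for }T\le|t|\le n.\tag{13}$$

*Proof.* All bounds below hold with probability tending to one as $n\to\infty$. They follow from union bounds over grids of fixed spacing in the windows, which have length $O(n'\log n)$. Further than $n$ from the windows, all terms are negligible because the kernels decay exponentially.

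*The input.* Bernstein's inequality gives
$$\|h_0\|\le T\eta,\qquad\|u_T*h_0\|\le C\eta,\qquad\|Z-\tilde{\mathbb E}Z\|\le b_0+o(1).\tag{14}$$
Since $s\to0$ as $n\to\infty$, the process $Z-\tilde{\mathbb E}Z$ tends to zero on every bounded interval. This proves (13).

*The errors.* Apply Lemma 2 to the stages with $\sigma=0$ and $w=O(\log T)$. By (7), every $\xi$ is at most $T\eta$, and so is the error of every other operation before the sweep. By (6), every remainder $r$ is at most $T^{-30}\eta$.

In the first ten stages we need a sharper bound on the combined effect of these errors. There we cut off $\xi$, rather than $\nabla\xi$, at the ends of the windows.

By (11), the profiles in these stages stay within $T^{20}\eta$ of $a$. Each error is magnified by at most $T^{20}$. Since $\eta\asymp T^{-100.8}$, the quadratic terms and the remainders contribute $o(\eta)$. After ten stages and two smoothings, the profile is therefore $a+h$, where
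$$h=T^5\Delta^{10}\kappa^{*10}*u_T^{*2}*h_0+\zeta+O(T\eta).$$

Here $\zeta(t)$ is a sum of integrals of the noise terms against deterministic functions $\varphi$. These are of two kinds.

- For each of the $O(W)$ layers, $\varphi$ is $\nabla u_T^{*2}$ convolved with a kernel of $L^1$ norm $O(T^5)$. So $\|\varphi\|_2^2=O(T^7)$.
- Each of the $O(1)$ other operations misses the gain of the first stage. So $\|\varphi\|_2^2=O(T^9\|u_T^{*2}\|_2^2)=O(T^8)$.

Apply (8) successively, from the last operation to the first. In doing so, set a noise term to zero if its input is not regular. This gives
$$\tilde{\mathbb P}\big(|\zeta(t)|>T^{39/8}\eta\big)\le2\exp\big(-cN_0T\eta^2\,T^{1/4}/w^5\big)\le n^{-10}.$$
Hence $\zeta=o(T^5\eta)$, and (14) gives $\|h\|\le CT^5\eta$.

*The remaining stages.* After the third smoothing, Lemma 3 applies with amplitude $CT^5\eta$ and $\varepsilon=T\eta$. Together with (10) and (14), it shows that the input to the sweep has
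$$H(z)=Z(zT)+o(1).$$
The size and Lipschitz constant of $H$ are bounded independently of $B$ and $M$. So for large $B\ge2/(1-b)$, conditions 1–3 of Lemma 4 hold with $z_*=0$.

Each layer of the sweep has at least $T^{190}\log n$ cells. Lemma 2 makes its errors $O(T^{-10})$, and Lemma 4 applies. ∎

### 5.6 Growth of Bursts

A flow has a *burst at $y$* if its normalized profile satisfies
$$v\le2\ \text{ outside }[0,y],\qquad\int(v-2)^+\le1.1y,\qquad\int_{(1-\delta)y}^yv\ge0.9y.\tag{15}$$

Feed $\alpha v$ into a fluid queue of rate one. At time $y$ its content lies in $[0.9\alpha y-\delta y,\,1.1\alpha y]$. It then drains at a rate in $[1-2\alpha,1]$. Let $e^+$ and $e^-$ be the times at which it empties for $\alpha=a$ and $\alpha=0.7a$. Then
$$e^+\in y+ay\,[0.89,1.13],\qquad e^-\in y+ay\,[0.62,0.80].$$

Let $m$ be the least integer with $(1+0.62a)^m\ge100$. Suppose that flows $j-m,\dots,j$ have bursts at times satisfying
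$$y_{i+1}/y_i\in1+a\,[0.62,0.81].\tag{16}$$
Then $y_j/500\le y_{j-m}\le y_j/100$. Moreover,
$$y_{i+1}<e_i^+<e_{i+1}^-,\quad\text{with both gaps at least }0.08ay_i.\tag{17}$$

Flow $j+1$ is a fresh Poisson flow, of rate $\beta$ per cell, that crosses $m+1$ blocks as class $B$. Each block has $R$ plain layers. For $i=j-m,\dots,j$, every layer of block $i$ receives its own random share of flow $i$ as class $A$. This share has rate $a$ per cell for $i<j$, and $0.7a$ for $i=j$. Finally, flow $j+1$ passes through a delay line with density $u_S$.

**Lemma 7.** *There are $R,\beta,S,\varepsilon,y_*$, depending only on $a$, with the following property. If all errors are at most $\varepsilon$ and $y_j\ge y_*$, then flow $j+1$ has a burst at $y_{j+1}=e_j^-+\delta y_j/2$. This time satisfies (16), and the inputs of all the layers are $y_j$-regular.*

*Proof.* Write $y=y_j$ and put
$$\delta'=\frac{\delta}{400(m+1)},\qquad\delta''=\frac{\delta'}R,\qquad G=(m+1)R,\qquad t_l=e_j^-+l\delta''y.$$
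We choose $R$, $\beta$, $S$, $\varepsilon$ and $y_*$ in that order. Constants may depend on $\delta''$.

*Upper bounds.* We claim that after $l$ layers the class $B$ profile is at most $C^{l+1}\beta$ outside $[0,t_l]$, and has integral at most $C^{l+1}\beta y$ over $[0,t_l]$.

Assume this for $l$. Let $e\le t_l$ be the emptying time of the fluid queue of the next layer. For small $\beta$ and $\varepsilon$, the mean number of arrivals in $(s,t]$ is at most $(1-c)(t-s)$ in two cases:

- $t\le0$ or $s\ge t_l$;
- $t\ge\max(s,e)+\delta''y/2$.

In the first case the intensity is small throughout. In the second, class $A$ brings at most $e-s$ during $(s,e]$. Its intensity is at most $2a+\varepsilon$ after $e$ and before time zero.

So if $t\le0$ or $t\ge t_{l+1}-1$, a packet arriving at $s$ is still present at $t$ with probability at most $Ce^{-c(t-s)}$. At such times $U_B=O(C^{l+1}\beta)$. The left side of (5) now proves the claim for $l+1$, and regularity follows.

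Summing (5) over the layers, the final profile is
$$\beta-\nabla Y+O(G\varepsilon).$$
Here $Y\ge0$, and $Y\le C'\beta$ outside $[0,t_G+G]$, with $C'$ independent of $S$ and $y$.

After the last delay line, the normalized profile is at most $1+C'/S+O(G\varepsilon/\beta)$ outside $[0,y_{j+1}]$. Its integral over $[0,y_{j+1}]$ is at most $(1+O(G\varepsilon/\beta))y_{j+1}+C'$. This gives the first two conditions of (15).

*The lower bound.* We follow the Markov chain on the right side of (5). We claim that a packet entering block $i$ at a time $s\ge y_i$ leaves it within $\delta'y$ of $\max(s,e)$, with probability at least $1-\delta'$.

By the second case above, each layer releases the packet by time $\max(s,e)+\delta''y$, with probability tending to one as $y\to\infty$.

If $y_i\le s\le e-\delta'y$, the law of large numbers shows that the packet finds at least $(e-s)/2$ others, with probability tending to one. Under either discipline, a packet that finds $Q$ others survives $\lfloor Q/2\rfloor$ ticks with probability at least $1/2$. So with probability at least $1/3$ it covers a fifth of its remaining distance to $e$. Taking $R$ large in terms of $\delta'$ proves the claim.

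By (17), the claim applies to the blocks in turn. A packet that starts in $[y_{j-m},e_j^-]$ therefore ends within $\delta y/400$ of $e_j^-$, with probability at least $0.99$. This interval of starting times has length at least $0.98y_{j+1}$. The errors change the normalized mass by $O(G\varepsilon y/\beta)$, and $S\le\delta y/4$. The last condition of (15) follows. ∎

### 5.7 Completing the Proof

Take $J=O(\log n)$ flows in the chain, enough that (16) forces $y_{J-1}\ge10n/a$. Give flow $j$ the rate $D^{J-j}n^{10}$, where $1/\beta$ and $D\ge1+Ra/\beta$ are integers. Each flow can then supply all the layers that use it. Unused packets leave the network.

Follow the trigger by $O(\log n)$ repeaters, until their output rate exceeds the total rate of flows $0,\dots,m$. Smooth this output. If it carried a pulse, its normalized profile is now at most $31B^2$ outside an interval of length $2T$. Take the right end of that interval as the time origin for Section 5.6. This origin is within $O(\log n)$ of zero.

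For $j\le m$, put $y_j=(2T/\delta)(1+0.7a)^j$. Let flow $j$ draw a fraction $y_j/(MT)$ of its rate from the smoothed output, delayed by $y_j$. The rest of flow $j$ is fresh Poisson traffic. For large $M$ and $T$, these flows satisfy (15) and (16), and $y_0\ge y_*$.

The network is feedforward and has $n^{O(1)}$ nodes. Each queue has load at most $2a\le\rho$. Each packet takes part in at most two stages, sweeps or steps of the chain. So route lengths and delay lines are bounded independently of $n$.

Assume (9) and work under $\tilde{\mathbb P}$. Every layer of a repeater has at least $T^{190}\log n$ cells, so its errors are $O(T^{-10})$. In the chain we stop at the first $j$ with $y_j\ge10n/a$. Up to that point, Lemma 2 applies with $w=O(n)$ and $N\ge n^{10}$. By Lemmas 5–7, this flow $j$ has a burst at $y_j=O(n)$, with probability tending to one.

For each $i$ with $m\le i<J$, fix one queue $Q_i$ that receives flow $i$ at rate $0.7a$. With probability tending to one, $Q_j$ receives at least $5n$ packets within time $\delta y_j\le n/50$. It then stays above $n$ for a time $n$.

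Let $E_n$ be the event that (13) holds and
$$\sum_i\int_{-Cn}^{Cn}1\{Q_i(t)>n\}\,dt\ge n.$$
We have shown that $\tilde{\mathbb P}(E_n)\to1$. By (12), $\mathbb P(E_n)\ge n^{-1-3\gamma/4}$.

By (13), the time shifts of $E_n$ by $0,T,2T,\dots,\lfloor n/T\rfloor T$ are disjoint. Stationarity and (9) therefore give
$$J(2C+1)\,n\cdot n^{-\gamma}\ \ge\ n\cdot\frac nT\cdot n^{-1-3\gamma/4}.$$
Since $J=O(\log n)$, this is false for large $n$. Hence (9) fails for some queue.

That queue has mean size at least $n^{1-\gamma}$ and arrival rate below one. By Little's law, some route through it has mean delay at least $n^{1-\gamma}$. ∎

## 6 Proof of Theorem 2

A balanced policy is reversible, with stationary law proportional to $\Phi(q)\prod_j\bar a_j^{q_j}$. Its departures are the arrivals of the reversed process, so they are independent Poisson processes.

Now take any queue-size policy, and give every link the load $\varepsilon$. The total queue size is dominated by an M/M/1 queue of load $O(\varepsilon)$. So small loads are admissible, and the stationary law satisfies $\pi(|q|>k)=O(\varepsilon^{k+1})$.

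Suppose that the Burke property holds along a sequence $\varepsilon\to0$. Fix links $j_1,\dots,j_k$, and put
$$\Lambda(q)=\sigma_{j_1}(q)\,\sigma_{j_2}(q-e_{j_1})\cdots\sigma_{j_k}(q-e_{j_1}-\dots-e_{j_{k-1}}).$$
The departures in $[0,t]$ are $j_1,\dots,j_k$, in that order, with probability
$$\frac{t^k}{k!}\sum_q\pi(q)\Lambda(q)+O(t^{k+1}).$$
For Poisson departures, the sum must equal $\varepsilon^k$. Only states $q\ge q^*:=\sum_ie_{j_i}$ contribute, so
$$\pi(q^*)\Lambda(q^*)=\varepsilon^k+O(\varepsilon^{k+1}).$$
Letting $\varepsilon\to0$ shows that $\Lambda(q^*)$ is positive and does not depend on the order of the links. The policy is therefore balanced, with $\Phi(q^*)=1/\Lambda(q^*)$.

We turn to the Proportional Scheduler on a conflict graph. Suppose that links $1,2,3,4$ form an induced path, and place one packet on each.

- Removing them in the order $1,3,2,4$ gives the product of rates $\frac12\cdot\frac13\cdot1\cdot1$.
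- Removing them in the order $2,1,3,4$ gives $\frac12\cdot1\cdot\frac12\cdot1$.

These differ, so the policy is not balanced.

Conversely, a graph with at least two vertices and no such path is the disjoint union or the complete join of two smaller such graphs [14]. By induction, these have balance functions $\Phi_1$ and $\Phi_2$. For a union, take $\Phi=\Phi_1\Phi_2$. For a join, the scheduler divides time between the two parts in the ratio $|q^1|:|q^2|$. So we may take
$$\Phi(q)=\binom{|q|}{|q^1|}\Phi_1(q^1)\Phi_2(q^2).\qquad∎$$

## 7 Proof of Theorem 3

**Feasibility.** Just before each choice, the credits sum to zero. The largest is then nonnegative, so no credit ever falls below $-1$. At those times, their absolute values sum to at most $2|\mathcal S|$. It follows that the slots contained in any interval $[t_1,t_2]$ offer link $j$ at least
$$\int_{t_1}^{t_2}s_j(q(t))\,dt-K\tag{18}$$
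transmissions.

Consider a packet at link $j$ whose virtual work ends at $t_2$. Let $t_1$ be the last time, up to its own arrival, at which an arrival at $j$ found no packet awaiting transmission. Suppose that our packet is the $k$th arrival at $j$ from $t_1$ onwards.

Equal amounts of work that are shared equally finish in order of arrival. So
$$\int_{t_1}^{t_2}\phi_j\,dt\ge k,\qquad\int_{t_1}^{t_2}\frac{\phi_j}{q_j}\,dt\ge1,$$
where the second integrand is zero when $q_j=0$. By the definition of $\Psi$,
$$s_j=\phi_j+K\phi_j/q_j.$$
Hence (18) is at least $k$. No offered transmission is wasted between $t_1$ and the transmission of our packet. It is therefore transmitted by $t_2$.

**Delay.** Release times are determined by the virtual work alone. We use the insensitivity theorem for processor sharing networks [3, 20]. Suppose that routes have Poisson arrivals and that link $j$ works at rate $\Psi(q-e_j)/\Psi(q)$, shared equally. If $\Psi(q)\prod_j\bar a_j^{q_j}$ is summable, then its normalization is the stationary law of the queue sizes. This holds for any work distribution of mean one.

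We apply this theorem to the product of the functions $\Psi$ of the components. The resulting law factorizes, so it is enough to consider one component. Vandermonde's identity gives
$$\sum_{q\ge0}\binom{q+K}K\frac{z^q}{q!}=e^zP(z),\qquad P(z)=\sum_{i=0}^K\binom Ki\frac{z^i}{i!}.$$
Put $z_j=\bar a_j(A^{\mathsf T}p)_j$. The stationary law is then a mixture over $p$, with density proportional to
$$e^{-\sum_l(1-\rho_l)p_l}\prod_jP(z_j).$$
This is integrable, since every $\rho_l<1$.

The product $\prod_jP(z_j)$ is a polynomial in $p$ with nonnegative coefficients and degree at most $K|\mathcal J|$. So $p$ is a mixture of vectors of independent gamma variables, and
$$\mathbb Ep_l\le\frac{1+K|\mathcal J|}{1-\rho_l}.$$
Since $P'\le KP$,
$$\mathbb E[Q_j\mid p]=z_j\Big(1+\frac{P'(z_j)}{P(z_j)}\Big)\le(1+K)z_j.$$
In the product-form law, packets at link $j$ belong to routes in proportion to their rates. Little's law gives each route the mean delay $\mathbb EQ_j/\bar a_j$ there. Summing over the links of the route proves the theorem. ∎

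## 8 Conclusions and Future Work

For the components considered here, combined with exponential queues and delay lines, there is no middle ground between exactly additive delay and unbounded delay. Closeness to a product-form policy therefore cannot give a delay guarantee for all networks. Store-and-Hold obtains such a guarantee, without routing information, by reproducing product-form release times exactly.

Our lower bound has limits. It is proved in continuous time and uses delay lines. It concerns the worst route rather than the average packet. The networks have nodes of large degree, and the constant $L$ is very large. It would be interesting to know whether the dichotomy holds for networks of bounded degree, and whether the constant in Theorem 3 can be made independent of the size of the component.

## References

1. S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.
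2. B. Błaszczyszyn. Factorial moment expansion for stochastic systems. *Stochastic Process. Appl.* 56 (1995).
3. T. Bonald and A. Proutière. Insensitivity in processor-sharing networks. *Performance Evaluation* 49 (2002).
4. T. Bonald, A. Proutière and J. Roberts. Statistical performance guarantees for streaming flows using expedited forwarding. *IEEE INFOCOM*, 2001.
5. M. Bramson, B. D'Auria and N. Walton. Proportional switching in first-in, first-out networks. *Oper. Res.* 65 (2017). arXiv:1412.4390.
6. P. J. Burke. The output of a queuing system. *Oper. Res.* 4 (1956).
7. A. Charny and J.-Y. Le Boudec. Delay bounds in a network with aggregate scheduling. *QofIS*, 2000.
8. D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures Algorithms* 13 (1998).
9. M. Harchol-Balter and D. Wolfe. Bounding delays in packet-routing networks. *ACM STOC*, 1995.
10. S. Jagabathula and D. Shah. Optimal delay scheduling in networks with arbitrary constraints. *ACM SIGMETRICS*, 2008.
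11. F. P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.
12. L. Kleinrock. *Communication Nets: Stochastic Message Flow and Delay*. McGraw-Hill, 1964.
13. A. Rybko, S. Shlosman and A. Vladimirov. Spontaneous resonances and the coherent states of the queuing networks. arXiv:0708.3073.
14. D. Seinsche. On a property of the class of $n$-colorable graphs. *J. Combin. Theory Ser. B* 16 (1974).
15. D. Shah, N. Walton and Y. Zhong. Optimal queue-size scaling in switched networks. *Ann. Appl. Probab.* 24 (2014).
16. L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Trans. Automat. Control* 37 (1992).
17. V. Thomée. Stability of difference schemes in the maximum-norm. *J. Differential Equations* 1 (1965).
18. N. Walton. Concave switching in single and multihop networks. arXiv:1404.2725, 2014.
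19. N. Walton. Store-Forward and its implications for Proportional Scheduling. *Allerton Conference*, 2014.
20. S. Zachary. A note on insensitivity in stochastic networks. *J. Appl. Probab.* 44 (2007).
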